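# Can Curvature Measured on the Training Set Certify Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sloppy Hessians and Fisher Information Matrices (FIMs) have been proposed as the reason why deep networks generalize. The argument takes two unproved steps. It lets the PAC-Bayes prior depend on the FIM of the training inputs, and it replaces the training loss by a quadratic. We determine what is true in place of each step.

First, a prior built from the training inputs can invalidate the PAC-Bayes bound completely. We restore validity with a correction computed from the leverage scores of the sample. The correction requires no assumption on the data or the model, and we prove a matching lower bound for its main term.

Second, we show that the quadratic approximation is unnecessary. Suppose that a smooth network is trained with a penalty towards its random initialization. Then the Hessian determinant at the final weights, plus the growth of their squared norm, bounds the generalization error of that deterministic network. This holds at every critical point, for any optimizer, and is sharp up to an additive $O(\log n)$. A version holds for ReLU networks, where each active kink counts as one more stiff direction.

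## 1 Introduction

Consider a classifier with one-hot inputs $x\in\{e_1,\ldots,e_p\}$ and logit $\sum_j x_j(w_j^2-25)$, and let every label be positive. Draw $n\ll p$ inputs and compute their FIM at $w=(1,\ldots,1)$. Now sample weights from a Gaussian centered there, whose covariance is the identity plus a large multiple of this FIM.

The weights of the observed inputs are huge, so these inputs are classified correctly. The other weights are small, so almost every new input is misclassified. This Gaussian has training error below 1% and test error above 99%. If it were a legitimate prior, a PAC-Bayes bound would certify it at zero KL-divergence.

The FIM in this example has $n$ large eigenvalues, which is atypical. Yang, Mao and Chaudhari (2022) found that the FIM and the Hessian of networks trained on natural data are *sloppy*: a few stiff eigenvalues are followed by a geometrically decaying tail. They argued that sloppiness controls capacity. They used the FIM to shape a prior, and they estimated a PAC-Bayes bound from the Hessian spectrum by treating the loss as a quadratic.

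Both matrices are measured on the training set, at a single point of the weight space. This paper asks what such measurements can prove about the test error.

### 1.1 Contributions

1. We show that **the prior may use the FIM of the training inputs, at a cost determined by their leverage scores** $h_i$ (Theorem 2). The main term is $\sum_i h_i^2$. When $d$ stiff directions are shared evenly among the samples, it equals $d^2/n$. The Jacobians need not be bounded or have any finite moment.

2. We show that **this cost is unavoidable**, already for logistic regression (Theorem 4).

3. We show that **the Hessian spectrum at a critical point and the growth of the weight norm bound the error of the deterministic network** (Theorem 6). There is no quadratic approximation, margin, Lipschitz constant, or integral along the trajectory. To our knowledge, no earlier bound for nonconvex models avoids all four. Theorem 9 extends the result to minima that lie on the kinks of a ReLU network.

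4. We show that **both terms of this bound are sharp, including their constants** (Theorem 10). In particular, the squared distance from initialization cannot replace the growth of the squared norm.

## 2 Background

Let $D_n=(z_1,\ldots,z_n)$ be i.i.d. samples $z_i=(x_i,y_i)$, and let $w\in\mathbb R^p$ be the weights. All functions are assumed to be Borel. We use

- an arbitrary error function $\ell(w,z)\in[0,1]$, such as the 0–1 error;
- the training error $\hat e(w)=n^{-1}\sum_i\ell(w,z_i)$ and the population error $e(w)=\mathbb E\,\ell(w,z)$;
- their averages $\hat e(Q)$ and $e(Q)$ over $w\sim Q$;
- a training loss $\mathcal L(w)$, such as the cross-entropy, which may depend on $D_n$ in any way.

**Hessian and FIM.** We write $H_w=\nabla^2\mathcal L(w)$. The FIM at fixed weights $\bar w$ is $\hat F=n^{-1}\sum_iF(x_i)$, where
$$F(x)=\sum_y p_{\bar w}(y\mid x)\,\nabla\log p_{\bar w}(y\mid x)\,\nabla\log p_{\bar w}(y\mid x)^\top .$$

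### 2.1 PAC-Bayes Generalization Bounds

Let $\mathrm{kl}_+(a,b)$ be the KL-divergence between Bernoulli distributions with means $a$ and $b$ if $a<b$, and zero otherwise. It is jointly convex, nonincreasing in $a$, and nondecreasing in $b$. For each fixed $w$ (Seeger, 2002; Maurer, 2004),
$$\mathbb E\exp\big(n\,\mathrm{kl}_+(\hat e(w),e(w))\big)\le n+1. \tag{1}$$
Hence, if the prior $P$ is independent of $D_n$, then with probability at least $1-\delta$ every $Q$ satisfies
$$n\,\mathrm{kl}_+(\hat e(Q),e(Q))\le \mathrm{KL}(Q,P)+\log\frac{n+1}{\delta}. \tag{2}$$

### 2.2 Bounds That Use Curvature

**FIM-dependent priors.** Yang et al. (2022) obtain their best bounds with the prior $N(\bar w,\,a\hat F+\epsilon^{-1}I)$. They state that all training inputs may be used to compute $\hat F$. Their experiments use held-out inputs, so the reported numbers do not rely on this statement.

**Strength and sloppy factor.** Put $\beta=2(n-1)$ and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_w$. Suppose that $r$ of them are at least $\epsilon/\beta$. The *strength* $s$ and a *sloppy factor* $c>0$ are given by
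$$s=\sum_{i\le r}\Big(1+\log\big(1+\tfrac{\beta\lambda_i}{\epsilon}\big)\Big),\qquad \lambda_i\le\frac{\epsilon}{\beta}\,e^{-c(i-r)}\quad\text{for } i>r. \tag{3}$$
Treating $\mathcal L$ as a quadratic around an interpolating $w$, Yang et al. estimate the generalization error by
$$\frac{s+2/c+\epsilon\|w-w_0\|^2}{4(n-1)}, \tag{4}$$
where $w_0$ is the initialization.

## 3 Theoretical Results on Priors

We first give a valid bound for priors built from the training set, and then show that its correction is needed. All proofs are in the appendices.

### 3.1 Reusing the Samples Costs Their Squared Leverage

Fix $\bar w$, $\epsilon>0$, and any map $z\mapsto A(z)$ into the positive semi-definite $p\times p$ matrices. Define
$$\hat C=I+\sum_{i=1}^nA(z_i),\qquad \hat P=N(\bar w,\ \epsilon^{-1}\hat C). \tag{5}$$
The choice $A(z)=(a\epsilon/n)F(x)$ gives the FIM-dependent prior of Section 2.2. The map $A$ may also use the label, which covers the empirical FIM and the Gauss–Newton matrix.

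**Definition 1 (Leverage).** The leverage of sample $i$ is $h_i=\operatorname{tr}(\hat C^{-1}A(z_i))$. For $\tau>0$, let $\nu_\tau$ be the largest $k\in\{0,\ldots,n\}$ such that the $k$ largest leverages sum to at least $\tau k$.

**Theorem 2 (The prior may use the FIM of the training set).** Fix $\eta\in(0,1]$ and $\delta\in(0,1)$, and put
$$\tau=\frac{\eta^2}{30\log(32(n+1)/\delta)},\qquad \Gamma=\frac{64}{\eta}\sum_{i=1}^nh_i^2+\log\frac{30(n+1)^2}{\delta}.$$
For every data distribution, with probability at least $1-\delta$, every $Q$ satisfies
$$n\,\mathrm{kl}_+\Big(\hat e(Q)+\frac{\nu_\tau}{n},\ e(Q)\Big)\le(1+\eta)\,\mathrm{KL}(Q,\hat P)+\Gamma. \tag{6}$$
The same statement holds for the prior $N(\bar w,\epsilon^{-1}\hat C^{-1})$.

Every correction in (6) is computed from the sample. The population FIM does not appear, and it need not exist.

**Remark 3 (How does sloppiness reduce the cost?).** Let $\mu_j$ be the eigenvalues of $a\epsilon\hat F$. The total leverage is an effective dimensionality,
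$$d:=\sum_ih_i=\sum_j\frac{\mu_j}{1+\mu_j}.$$
If $\mu_j\le e^{-c(j-r)}$ for $j>r$, then $d\le r+1/c$. With $m$ classes we have $h_i\le m$, so
$$\sum_ih_i^2\le md,\qquad \nu_\tau\le d/\tau.$$
A sloppy FIM therefore has a small cost, whatever the number of weights.

If in addition $\max_ih_i\le\kappa d/n$, then $\sum_ih_i^2\le\kappa d^2/n$, and $\nu_\tau=0$ once $n>\kappa d/\tau$. The leverage cost then vanishes for $n\gg\kappa d^2$.

### 3.2 The Cost Cannot Be Avoided

In both parts below, $\hat P$ is the FIM-dependent prior and the posterior is $Q=\hat P$. The KL-term is therefore zero.

**Theorem 4 (The uncorrected bound is false).**

(a) Let $h\in(0,1)$ and $f\in(0,1]$ satisfy $nfh^2\ge 40000$. There is a logistic regression problem for which the following holds with probability at least $0.9$. Between $0.98nf$ and $1.02nf$ samples have leverage $h$, the others have leverage zero, and
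$$n\,\mathrm{kl}_+\big(\hat e(\hat P),e(\hat P)\big)\ge\frac1{400}\sum_ih_i^2 .$$

(b) For every $n$, there is a smooth classifier and a data distribution for which $\hat e(\hat P)\le0.01$ and $e(\hat P)\ge0.99$ on every sample.

For $h<\tau$ we have $\nu_\tau=0$. Part (a) then matches the leverage term of Theorem 2 up to a constant, for fixed $\eta$.

## 4 Occam Cost of a Deep Network

### 4.1 Definition of the Occam Cost

Let $P=N(\bar w,\Sigma)$ with $\Sigma\succ0$, write $\|v\|_P^2=v^\top\Sigma^{-1}v$, and fix $\beta>0$. Draw an *anchor* $w_0\sim P$ and train on
$$\mathcal L(w)+\frac1{2\beta}\|w-w_0\|_P^2. \tag{7}$$
When $P$ is the initialization distribution, this is a penalty towards the initial weights. Yang et al. use such a penalty to construct their "v2" networks.

**Definition 5 (Occam cost).** The Occam cost of a critical point $w$ of (7) is
$$\Omega(w)=\log\big|\det(I+\beta\Sigma H_w)\big|+\tfrac12\|w-\bar w\|_P^2-\tfrac12\|w_0-\bar w\|_P^2. \tag{8}$$

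The name refers to the Occam factor of MacKay (1992), which arises from a Laplace approximation. The next theorem makes no such approximation.

### 4.2 The Hessian at One Point Bounds the Generalization Error

**Theorem 6 (A bound for every critical point).** Suppose that $\mathcal L$ is twice continuously differentiable.

(a) Let $P$ be independent of $D_n$. With probability at least $1-\delta$ over $(D_n,w_0)$, every critical point of (7) satisfies
$$n\,\mathrm{kl}_+(\hat e(w),e(w))\le\Omega(w)+\log\frac{n+1}{\delta}. \tag{9}$$

(b) Let $P=\hat P$, with $\eta,\tau,\Gamma$ as in Theorem 2. With probability at least $1-2\delta$, every critical point of (7) satisfies
$$n\,\mathrm{kl}_+\Big(\hat e(w)+\frac{\nu_\tau}n,\ e(w)\Big)\le(1+\eta)\Big(\Omega(w)+\log\frac1\delta\Big)+\Gamma .$$

The optimizer may inspect the data and the anchor in any way before selecting a critical point.

The reason the theorem holds is that a critical point determines its anchor, through $w_0=w+\beta\Sigma\nabla\mathcal L(w)$. The determinant in (8) is the Jacobian of this map. A region that is flat but tiny can fool a Laplace approximation, but it contains a critical point for only a tiny set of anchors.

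**Corollary 7 (Strength and sloppy factor certify generalization).** Take $w_0\sim N(0,\epsilon^{-1}I)$ and $\beta=2(n-1)$. With probability at least $1-\delta$, every local minimum of (7) with $\hat e(w)=0$ satisfies
$$e(w)\le\frac{s+1/c+\frac\epsilon2\|w-w_0\|^2+\epsilon\langle w_0,w-w_0\rangle+\log\frac{n+1}\delta}{n}, \tag{10}$$
where $s$ and $c$ are as in (3).

This is a rigorous counterpart of (4) for the trained network itself. It has one new term, the inner product, which is observable. Theorem 10 shows that this term cannot be dropped.

**Remark 8 (Does the anchor make the data harder to fit?).** Talagrand's (1996) inequality couples any $Q$ with $P$ so that $\mathbb E\|w-w_0\|_P^2\le2\,\mathrm{KL}(Q,P)$. Hence
$$\mathbb E_{w_0}\inf_w\Big[\mathcal L(w)+\frac{\|w-w_0\|_P^2}{2\beta}\Big]\le\inf_Q\Big[\mathbb E_Q\mathcal L+\frac{\mathrm{KL}(Q,P)}\beta\Big].$$
On average, the optimum of (7) is no larger than the optimum of the corresponding PAC-Bayes objective over all posteriors.

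### 4.3 Kinks of a ReLU Network Count as Stiff Directions

For a ReLU network, a minimum can lie where some preactivations vanish. The usual Hessian does not exist there.

Consider a fully-connected ReLU network with $L$ hidden layers and $p$ weights. Let $\mathcal L$ be a $C^2$ function of its outputs on the training inputs. Write $u_a(w)$, with $a=(i,j)$, for the preactivation of hidden unit $j$ on input $x_i$.

The *pattern* $\sigma(w)$ lists the signs, in $\{-,0,+\}$, of all the $u_a(w)$. Given a pattern $\sigma$, freeze the gates with sign $+$ open and all other gates closed. This gives polynomials $u_a^\sigma$ of degree at most $L$ and a $C^2$ loss $\mathcal L^\sigma$.

We call $w$ **$k$-regular** if, for $\sigma=\sigma(w)$, there is a set $Z$ of $k$ vanishing preactivations with two properties:

- the gradients $\nabla u_a^\sigma(w)$, $a\in Z$, are linearly independent;
- near $w$, the weights with pattern $\sigma$ are exactly the solutions of $u_a^\sigma=0$, $a\in Z$.

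The second property is automatic when $Z$ contains all vanishing preactivations.

Let $B$ be the $k\times p$ matrix of these gradients, and let $\Pi$ be the projection onto its row space. Take $P=N(0,\epsilon^{-1}I)$. At a $k$-regular local minimum of (7), there is a unique multiplier $t\in\mathbb R^k$ with
$$w_0=w+\frac\beta\epsilon\big(\nabla\mathcal L^\sigma(w)+B^\top t\big). \tag{11}$$
Let $H_w^{\parallel}$ be the restriction of the quadratic form $\nabla^2(\mathcal L^\sigma+\sum_{a\in Z}t_au_a^\sigma)$ to $\ker B$.

**Theorem 9 (ReLU networks).** With probability at least $1-\delta$, for all $k<n$, every $k$-regular local minimum of (7) satisfies
$$\begin{aligned}(n-k)\,\mathrm{kl}_+\Big(\frac{n\,\hat e(w)}{n-k},e(w)\Big)\le{}&\log\det\Big(I+\frac\beta\epsilon H_w^{\parallel}\Big)+\frac\epsilon2\Big(\|w\|^2-\|w_0\|^2+\|\Pi(w-w_0)\|^2\Big)\\&+k\big(\log(2n)+6L\log(5p)\big)+\log\frac{2(n+1)}\delta.\end{aligned}$$

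### 4.4 Both Terms of the Occam Cost Are Sharp

**Theorem 10 (Matching lower bound).** Let $P=N(0,I_p)$, $\gamma\ge1$ and $\rho>0$. Let $H$ be symmetric with $I+\beta H\succ0$. Suppose that $q\le1/2$, that $nq$ is a nonnegative integer, and that
$$n\,\mathrm{kl}_+(q,\tfrac12)\le\log\det(I+\beta H)+p\log\gamma-\log(20(n+1)).$$
Then there is a learning problem, in which $\mathcal L$ is an average of smooth per-sample losses, with the following property. With probability at least $0.99$, the objective (7) has a strict local minimum $w$ such that
$$H_w=H,\qquad\|w-\gamma w_0\|\le\rho,\qquad\hat e(w)=q,\qquad e(w)=\tfrac12 .$$

To compare with (9), fix $b\ge0$, set $\gamma=e^{b/p}$ and $\rho=1/p$, and let $p\to\infty$ while padding $H$ with zeros. In probability,
$$\tfrac12(\|w\|^2-\|w_0\|^2)\to b=p\log\gamma,\qquad\|w-w_0\|\to0 .$$
Thus (9) is attained up to an additive $O(\log n)$ for every such spectrum and every $b\ge0$, as long as $\Omega\le n\log2$.

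Two consequences follow for bounds that apply to all models. The factor $1/2$ that the Laplace approximation places on the log-determinant is not valid here. Also, taking $H=0$ and $b$ slightly above $n\log 2+\log(20(n+1))$ gives zero training error and chance-level test error, although (4) tends to zero.

## 5 Related Work

**Data-dependent priors.** The standard remedy is to build the prior on separate data (Ambroladze et al., 2007; Parrado-Hernández et al., 2012; Dziugaite et al., 2021). Priors that use the whole sample have been justified by differential privacy (Dziugaite and Roy, 2018), by sensitivity and covering conditions (Awasthi et al., 2020), and by bounding an exponential moment in special cases (Rivasplata et al., 2020). The prior (5) has unbounded worst-case sensitivity, and Theorem 2 uses only its observed leverages.

Wang (2019) related leverage to per-instance privacy in linear regression, and Brown et al. (2023) filtered by leverage for private estimation. The reference matrix in our proof is a regularized version of Maronna's (1976) robust scatter functional.

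**Flatness and generalization.** The idea goes back to MacKay (1992) and Hochreiter and Schmidhuber (1997). Flatness alone does not characterize generalization (Dinh et al., 2017; Wen et al., 2023). Dziugaite and Roy (2017) certify a randomized network by sampling it. Hessian-based bounds such as that of Ju et al. (2022) control a Taylor remainder through smoothness assumptions. Li and Xu (2026) bound the error of a deterministic network using the spectra of its feature matrices together with Lipschitz factors.

**Random initialization and changes of variables.** The closest result to Theorem 6 is due to Clerico et al. (2025). They follow the density of a random initialization along gradient descent and apply a pointwise PAC-Bayes bound (Blanchard and Fleuret, 2007; Catoni, 2007). The difference of squared norms in (8) already appears in their work. Their curvature term accumulates along the trajectory of a specified optimizer. Ours is evaluated at the endpoint and covers all critical points at once.

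The Jacobian of a randomly perturbed objective is familiar from objective perturbation (Chaudhuri et al., 2011) and from randomized optimization for posterior sampling (Bardsley et al., 2014). Ba et al. (2022) use it for multiple critical points. We borrow this change of variables. Theorem 9 combines it with sample compression (Littlestone and Warmuth, 1986) and the layerwise pattern count of Bartlett et al. (1998).

## 6 Discussion

Curvature measured on the training set can certify generalization, and sloppiness reduces the cost in two ways. A sloppy FIM has small total leverage, so it can shape the prior without held-out data. A sloppy Hessian has a small log-determinant, which enters a bound for the deterministic network.

The results have limits. Theorems 6 and 9 concern exact critical points of the anchored objective, and Theorem 9 is useful only when the number of kinks is well below $n/(L\log(np))$. The example in Theorem 10 is not a standard architecture, so better bounds may hold for particular networks. We have not evaluated the bounds numerically, and we do not prove that training finds a minimum of small Occam cost.

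## Appendix A. Proofs for Section 3

We use three standard inequalities for independent summands.

**Matrix Bernstein** (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Rt/3}\Big).$$

**Bousquet's inequality** (Bousquet, 2002), in a weakened form. Let $X_i$ be i.i.d. centered vectors with $\|X_i\|\le R$ and $\sum_i\mathbb E\langle X_i,U\rangle^2\le v$ for all unit vectors $U$. With probability at least $1-e^{-u}$,
$$\Big\|\sum_iX_i\Big\|\le2\,\mathbb E\Big\|\sum_iX_i\Big\|+\sqrt{2uv}+\tfrac43uR.$$

**Chernoff's lower tail.** If $X_i\in[0,R]$, then $\sum_i\mathbb EX_i\le2\sum_iX_i+2uR$ with probability at least $1-e^{-u}$.

### A.1 Proof of Theorem 2

Put $\psi(w)=n\,\mathrm{kl}_+(\hat e(w)+\nu_\tau/n,\,e(w))$. We will prove that, with probability at least $1-\delta$,
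$$(1+\eta)\log\int e^{\psi/(1+\eta)}\,d\hat P\le\Gamma. \tag{S-1}$$
The Donsker–Varadhan inequality then gives $\mathbb E_Q\psi\le(1+\eta)\mathrm{KL}(Q,\hat P)+\Gamma$, and convexity of $\mathrm{kl}_+$ gives (6).

Set
$$\Lambda=\log\frac{32(n+1)}\delta,\qquad \theta=\frac{\eta^2}{20\Lambda},$$
so that $\tau=2\theta/3$. Write $A_i=A(z_i)$.

**Step 1: A deterministic reference matrix.** For $C\succeq I$, define
$$\mathcal T(C)=I+n\,\mathbb E\Big[A\min\Big\{1,\frac{\theta}{\operatorname{tr}(C^{-1}A)}\Big\}\Big].$$
This map is continuous and increasing in the semi-definite order. By dominated convergence, for all large $M$,
$$\|\mathcal T(MI)\|\le1+n\,\mathbb E\min\{\operatorname{tr}A,\theta M\}\le M.$$
The iterates of $\mathcal T$ starting at $I$ therefore increase, stay below $MI$, and converge to a fixed point $C_*$.

Call $z$ *heavy* if $\operatorname{tr}(C_*^{-1}A(z))>\theta$, and *light* otherwise. This classification does not depend on the sample. Define
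$$\tilde A_i=A_i\min\Big\{1,\frac\theta{\operatorname{tr}(C_*^{-1}A_i)}\Big\},\qquad B_i=C_*^{-1/2}\tilde A_iC_*^{-1/2},\qquad b_i=\operatorname{tr}B_i .$$
Then $b_i\le\theta$, with equality for heavy samples. The fixed-point equation gives $n\,\mathbb EB_1=I-C_*^{-1}\preceq I$. With $\tilde C=I+\sum_i\tilde A_i$, it also gives
$$Y:=\sum_i(B_i-\mathbb EB_i)=C_*^{-1/2}(\tilde C-C_*)C_*^{-1/2}.$$

**Step 2: Concentration.** Let $v=n\,\mathbb Eb_1^2$. We claim that each of the following events has probability at least $1-\delta/4$:
$$\|Y\|\le\eta/3,\qquad\|Y\|_F\le2\sqrt v+\eta/2,\qquad v\le2\sum_ib_i^2+2\theta^2\Lambda. \tag{S-2}$$

For the first event, the summands have norm at most $\theta$. Their total variance is at most $\theta n\,\mathbb EB_1$, which has norm at most $\theta$ and trace at most $n\theta^2$. Raising its top eigenvalue to $\theta$ gives a bound $V$ with $\|V\|=\theta$ and $\operatorname{tr}V/\|V\|\le n+1$. Since $\eta/3\ge\sqrt\theta+\theta/3$, matrix Bernstein bounds the failure probability by
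$$8(n+1)e^{-\eta^2/(20\theta)}=\delta/4.$$

For the second event, $\mathbb E\|Y\|_F\le\sqrt v$, and the summands have Frobenius norm at most $\sqrt2\,\theta$. For symmetric $U$ with $\|U\|_F=1$, Cauchy–Schwarz gives
$$n\,\mathbb E\,\big(\operatorname{tr}(B_1U)\big)^2\le n\theta\,\mathbb E\operatorname{tr}(B_1U^2)\le\theta.$$
Apply Bousquet's inequality with $u=\Lambda$, and note that $\sqrt{2\theta\Lambda}+\frac43\sqrt2\,\theta\Lambda\le\eta/2$.

The third event is Chernoff's lower tail for the variables $b_i^2\in[0,\theta^2]$.

From now on, assume (S-2).

**Step 3: Passing to observed leverages.** Put $\tilde h_i=\operatorname{tr}(\tilde C^{-1}\tilde A_i)$. Since $\tilde C\preceq\frac43C_*$, we have $\tilde h_i\ge\frac34b_i$.

Since $\hat C\succeq\tilde C$, every light sample has $h_i\le\tilde h_i$. On the other hand,
$$\sum_ih_i=\operatorname{tr}(I-\hat C^{-1})\ge\operatorname{tr}(I-\tilde C^{-1})=\sum_i\tilde h_i .$$
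Together these give
$$\sum_{\text{heavy}}(h_i-\tilde h_i)\ge\sum_{\text{light}}(\tilde h_i-h_i)\ge0. \tag{S-3}$$

This has two consequences. First, if there are $k$ heavy samples, their leverages sum to at least $\frac34\theta k\ge\tau k$. Hence
$$k\le\nu_\tau. \tag{S-4}$$

Second, $b_i=\theta$ on heavy samples and $b_i\le\theta$ on light ones, so (S-3) implies
$$\sum_ib_ih_i\ge\sum_ib_i\tilde h_i\ge\tfrac34\sum_ib_i^2.$$
By Cauchy–Schwarz, $\sum_ib_i^2\le\frac{16}9\sum_ih_i^2$. Substituting into (S-2) gives
$$\|Y\|_F^2\le8v+\frac{\eta^2}2\le\frac{256}9\sum_ih_i^2+0.6\,\eta^2. \tag{S-5}$$

**Step 4: A prior that depends only on the heavy samples.** Define
$$C_\circ=C_*+\sum_{\text{heavy}}(A_i-\tilde A_i),\qquad P_\circ=N(\bar w,\epsilon^{-1}C_\circ).$$
For the second prior in the theorem, use $C_\circ^{-1}$ in $P_\circ$ instead.

Let $\ell'(w,z)$ equal $1$ for heavy $z$ and $\ell(w,z)$ for light $z$. Its averages satisfy $e'\ge e$ and $\hat e'\le\hat e+k/n$. By (S-4),
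$$\psi\le\psi':=n\,\mathrm{kl}_+(\hat e',e').$$

Generate the sample as follows. First draw a list of $n$ independent points conditioned to be heavy. Independently, decide which positions are heavy and draw the light points. Then fill the heavy positions in order from the list. If heavy points have probability zero, no list is needed.

The function $\psi'$ is independent of the list. The prior $P_\circ$ is one of at most $n+1$ priors determined by the list, one for each value of $k$. Apply (1) to $\ell'$, sum over these priors, and use Markov's inequality. With probability at least $1-\delta/4$,
$$\int e^{\psi'}dP_\circ\le\frac{4(n+1)^2}{\delta}. \tag{S-6}$$

**Step 5: Changing the prior.** We have $\hat C-C_\circ=\tilde C-C_*$ and $C_\circ\succeq C_*$. Therefore
$$C_\circ^{-1/2}\hat CC_\circ^{-1/2}=I+RYR^\top,\qquad R=C_\circ^{-1/2}C_*^{1/2},\qquad\|R\|\le1 .$$
In suitable affine coordinates, $P_\circ$ is standard Gaussian and $\hat P$ has independent centered coordinates with variances $1+y_j$. These variances are the eigenvalues of $I+RYR^\top$ for the first prior, and their reciprocals for the second. In both cases, (S-2) and (S-5) give
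$$|y_j|\le\frac\eta2,\qquad\sum_jy_j^2\le\frac94\|Y\|_F^2\le64\sum_ih_i^2+2\eta^2 .$$

Put $\alpha=1+1/\eta$. A Gaussian integral, followed by the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, gives
$$\log\int\Big(\frac{d\hat P}{dP_\circ}\Big)^{\alpha}dP_\circ=-\frac12\sum_j\Big[\frac{\log(1+y_j)}\eta+\log\Big(1-\frac{y_j}\eta\Big)\Big]\le\frac\alpha{2\eta}\sum_jy_j^2 .$$
Apply Hölder's inequality with the conjugate exponents $1+\eta$ and $\alpha$, and then use (S-6):
$$(1+\eta)\log\int e^{\psi/(1+\eta)}d\hat P\le\log\frac{4(n+1)^2}\delta+\frac{1+\eta}{2\eta}\sum_jy_j^2\le\Gamma.$$
The last step uses $\eta\le1$ and $4e^2<30$. The four events in (S-2) and (S-6) hold together with probability at least $1-\delta$. This proves (S-1). ∎

### A.2 Proof of Theorem 4

Take $\epsilon=1$ and let every label be positive. An error occurs when the logit is nonpositive.

**(a)** Let $x=0$ with probability $1-f$. Otherwise let $x$ be uniform on $\{e_1,\ldots,e_p\}$, where $p\ge100n^2/h$. Use the logit $1+\langle w,x\rangle$ and the prior mean $\bar w=(-2,\ldots,-2)$.

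Then $F(0)=0$, and $F(e_j)$ is a fixed positive multiple of $e_je_j^\top$. Choose $a$ so that
$$A(e_j)=\frac h{1-h}\,e_je_j^\top.$$

Let $m$ be the number of nonzero training inputs. By Chebyshev's inequality and a union bound, with probability at least $0.9$ these inputs are distinct and
$$|m-nf|\le4\sqrt{nf}\le nfh/50.$$
Each of them then has leverage $h$.

Under $\hat P$, the logit at $e_j$ has mean $-1$. Its variance is $1/(1-h)$ if $e_j$ was observed and $1$ otherwise. The standard normal distribution function satisfies $\Phi(\sqrt{1-h})\le\Phi(1)-0.12h$. Hence
$$\hat e(\hat P)=\frac mn\,\Phi(\sqrt{1-h})\le f\big(\Phi(1)-0.1h\big),$$
while
$$f\ge e(\hat P)\ge f\Big(1-\frac np\Big)\Phi(1)\ge f\big(\Phi(1)-0.02h\big).$$
Using $\mathrm{kl}_+(u,v)\ge(v-u)^2/(2v)$ for $u<v$, we obtain
$$n\,\mathrm{kl}_+(\hat e(\hat P),e(\hat P))\ge0.0032\,nfh^2\ge mh^2/400.$$

**(b)** Use the classifier from the introduction, with $p\ge200n$ and uniform inputs. Choose $a$ so that $A(e_j)=160000\,e_je_j^\top$. An error at $e_j$ occurs exactly when $|w_j|\le5$.

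For an observed coordinate, this has probability at most $10/(400\sqrt{2\pi})<0.01$. For an unobserved coordinate, $w_j\sim N(1,1)$ and the probability exceeds $0.995$. Unobserved coordinates have total mass at least $0.995$, so $e(\hat P)\ge0.99$. ∎

## Appendix B. Proofs for Section 4

We use the **area formula** (Federer, 1969, §3.2). If $G$ is a $C^1$ map from a $d$-dimensional manifold to $\mathbb R^d$ with absolute Jacobian $J$, and $g\ge0$, then
$$\int_{\mathbb R^d}\sum_{x:\,G(x)=y}g(x)\,dy=\int gJ\,d\mathrm{vol}.$$
In particular, almost every $y$ has no preimage at which $J=0$.

### B.1 Proofs of Theorem 6 and Corollary 7

**Lemma 11 (Kraft inequality for critical points).** Fix $D_n$ and $P$. For every $g\ge0$,
$$\mathbb E_{w_0\sim P}\sum_{w\text{ critical for }(7)}e^{-\Omega(w)}g(w)\le\int g\,dP .$$

*Proof.* Let $\pi$ be the density of $P$. The critical points are the solutions of $G(w)=w_0$, where $G(w)=w+\beta\Sigma\nabla\mathcal L(w)$. The Jacobian of $G$ is $J(w)=|\det(I+\beta\Sigma H_w)|$.

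Almost surely, $J>0$ at all critical points. By (8),
$$e^{-\Omega(w)}=\frac{\pi(w)}{\pi(w_0)J(w)}.$$
By the area formula, the expectation equals
$$\int\sum_{G(w)=w_0,\ J(w)>0}\frac{\pi(w)g(w)}{J(w)}\,dw_0=\int_{\{J>0\}}g\,\pi\,dw\le\int g\,dP .\qquad∎$$

*Proof of Theorem 6.* For (a), take $g=\exp(n\,\mathrm{kl}_+(\hat e,e))$ and average over $D_n$. By (1), the sum in Lemma 11 has expectation at most $n+1$. With probability at least $1-\delta$, the sum is at most $(n+1)/\delta$, and so is each of its terms. This is (9).

For (b), condition on a sample that satisfies (S-1), and take $g=e^{\psi/(1+\eta)}$. With probability at least $1-\delta$ over $w_0$, each term of the sum is at most $e^{\Gamma/(1+\eta)}/\delta$. Taking logarithms gives the claim. ∎

*Proof of Corollary 7.* At a local minimum, $1+\beta\lambda_i/\epsilon\ge0$ for all $i$. By (3) and $\log(1+x)\le x$,
$$\log\det\Big(I+\frac\beta\epsilon H_w\Big)\le s+\sum_{j\ge1}e^{-cj}\le s+\frac1c.$$
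Now use (9), the identity $\|w\|^2-\|w_0\|^2=\|w-w_0\|^2+2\langle w_0,w-w_0\rangle$, and the inequality $\mathrm{kl}_+(0,e)\ge e$. ∎

### B.2 Proof of Theorem 9

Write $\kappa=\beta/\epsilon$. Let $U\le p$ be the number of hidden units, and let $\varphi_d$ be the density of $N(0,\epsilon^{-1}I_d)$.

On the set with pattern $\sigma$, we have $u_a=u_a^\sigma$ and $\mathcal L=\mathcal L^\sigma$. Near a point with this pattern, all nonzero signs persist. By induction over the layers, the pattern is preserved exactly when the vanishing $u_a^\sigma$ remain zero. This justifies the comment after the definition of regularity. Lagrange's condition on the manifold $\{u_a^\sigma=0,\ a\in Z\}$ gives (11).

Fix $k<n$, a set $Z$ of $k$ preactivations, and a set $S$ of $k$ weight coordinates. Fix also a set $T$ of $k$ sample indices that contains all those appearing in $Z$. Let $\hat e_{-T}$ be the error on the other samples, and put
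$$\psi_T(w)=(n-k)\,\mathrm{kl}_+(\hat e_{-T}(w),e(w)).$$
Since $\hat e_{-T}\le n\hat e/(n-k)$, the function $\psi_T$ dominates the left side of the theorem.

Let $B_S$ be the $k\times k$ submatrix of $B$ with columns in $S$. Let $M$ be the set of weights that are regular through $Z$ and have $\det B_S\ne0$. It is a finite disjoint union of $(p-k)$-dimensional manifolds, one for each pattern.

**Step 1: Two Jacobians.** The projection $w\mapsto w_{S^c}$ on $M$ has Jacobian
$$\rho_S(w)=\frac{|\det B_S|}{\sqrt{\det BB^\top}},$$
because complementary minors of an orthogonal matrix agree in absolute value. By the Cauchy–Binet formula, every regular point has $\rho_S\ge p^{-k/2}$ for some $S$.

Let $G:M\times\mathbb R^k\to\mathbb R^p$ be the right side of (11). Decompose the target as $\ker B\oplus(\ker B)^\perp$. The derivative of $G$ is then block triangular, with diagonal blocks $I+\kappa H_w^\parallel$ and $\kappa B^\top$. Its Jacobian is
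$$|\det(I+\kappa H_w^\parallel)|\ \kappa^k\sqrt{\det BB^\top}.$$
Almost surely, this is nonzero at every preimage of $w_0$.

**Step 2: Averaging over the anchor.** Define
$$X_{Z,S}=\sum_{(w,t):\,G(w,t)=w_0}e^{\psi_T(w)}\,\frac{\varphi_{p-k}(w_{S^c})\ \varphi_k(\Pi(w_0-w))\ \rho_S(w)}{\varphi_p(w_0)\ |\det(I+\kappa H_w^\parallel)|}.$$
For fixed $w$, the map $t\mapsto\Pi(G(w,t)-w)$ is an affine bijection onto the row space of $B$. Its Jacobian is $\kappa^k\sqrt{\det BB^\top}$.

Apply the area formula to $G$ and integrate out $t$. Then apply the area formula to the projection. This gives
$$\begin{aligned}\mathbb E_{w_0}X_{Z,S}&\le\int_Me^{\psi_T(w)}\varphi_{p-k}(w_{S^c})\,\rho_S(w)\,d\mathrm{vol}(w)\\&\le\int\varphi_{p-k}(v)\sum_{w\in W(v)}e^{\psi_T(w)}\,dv,\end{aligned} \tag{S-7}$$
where
$$W(v)=\{w:\ w_{S^c}=v,\ \ u_a(w)=0\text{ for }a\in Z,\ \ \det B_S(w)\neq0\}.$$
The set $W(v)$ depends only on the samples in $T$.

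**Step 3: Counting $W(v)$.** Let $k\ge1$. A family of $m\ge k$ polynomials of degree at most $L$ in $k$ variables has at most $(8eLm/k)^k$ sign patterns in $\{-,0,+\}^m$. This is Warren's bound in the form given by Goldberg and Jerrum (1995).

Apply it one layer at a time, with variables $w_S$ and $m=kU$. The inputs in $T$ then have at most $(8eLU)^{kL}$ patterns as $w_S$ varies. For each pattern, Bézout's theorem allows at most $L^k$ nondegenerate roots of the $k$ equations. Hence
$$|W(v)|\le N_k:=L^k(8eLU)^{kL},$$
which also holds for $k=0$.

Condition on the samples in $T$ and apply (1) to the others. By (S-7),
$$\mathbb EX_{Z,S}\le(n+1)N_k.$$

**Step 4: Union bound.** There are at most $(nUp)^k$ pairs $(Z,S)$ of size $k$. By Markov's inequality, with probability at least $1-\delta$, all of them, for all $k$, satisfy
$$X_{Z,S}\le2^{k+1}(nUp)^kN_k\,\frac{n+1}{\delta} .$$

Given a $k$-regular local minimum, choose $S$ with $\rho_S\ge p^{-k/2}$. At a local minimum, $I+\kappa H_w^\parallel\succeq0$. The Gaussian normalizing constants cancel, so the logarithm of its term in $X_{Z,S}$ is at least
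$$\psi_T(w)-\log\det(I+\kappa H_w^\parallel)-\frac\epsilon2\Big(\|w\|^2-\|w_0\|^2+\|\Pi(w-w_0)\|^2\Big)-\frac k2\log p .$$
Finally, $U,L\le p$ implies
$$\log(2nULp^{3/2})+L\log(8eLU)\le\log(2n)+6L\log(5p).$$
Combining the last three displays proves the theorem. ∎

### B.3 Proof of Theorem 10

**Construction.** Tile $\mathbb R^p$ by cubes of side $\zeta$, indexed by their centers $c$. Let $K$ be the open cube centered at the origin with volume $\zeta^p/2$, and call $c+K$ the *core* of cube $c$.

A data point is a family $z=(z_c)$ of independent fair bits. Set $\ell(w,z)=z_c$ on cube $c$. Then $e(w)=1/2$ everywhere, and the training errors of different cubes are independent.

Draw vectors $U_c$ independently and uniformly from the ball $\mathcal B$ of radius $\rho/(2\gamma)$ about the origin. On the core of cube $c$, define the per-sample loss as
$$z_c+\frac1\beta\Big\langle\frac c\gamma-c+U_c,\ w-c\Big\rangle+\frac12(w-c)^\top H(w-c).$$
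Extend it with a smooth cutoff supported inside the cube.

On this core, the critical point equation of (7) reads
$$w_0=c/\gamma+U_c+(I+\beta H)(w-c). \tag{S-8}$$
Every solution is a strict local minimum with $H_w=H$. For small $\zeta$, it also satisfies $\|w-\gamma w_0\|\le\rho$.

**Counting minima.** Fix $w_0$ and put $D=\det(I+\beta H)$. Equation (S-8) has a solution in the core exactly when
$$U_c\in w_0-c/\gamma-(I+\beta H)K.$$
If this set lies inside $\mathcal B$, the probability of that event is $D\zeta^p/(2\operatorname{vol}\mathcal B)$.

As $\zeta\to0$, the number of centers for which the set lies inside $\mathcal B$ is $(1+o(1))\,\gamma^p\operatorname{vol}\mathcal B/\zeta^p$, uniformly in $w_0$. For small $\zeta$, the expected number of cores containing a minimum is therefore at least $\gamma^pD/4$.

**Selecting a minimum.** Independently of $U_c$, cube $c$ has training error $q$ with probability
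$$2^{-n}\binom n{nq}\ge\frac{e^{-n\,\mathrm{kl}_+(q,1/2)}}{n+1}.$$
By the hypothesis, the expected number of cores with both a minimum and training error $q$ is at least $5$. Given $w_0$, these events are independent across cubes. The probability that none occurs is at most $e^{-5}<0.01$.

By Fubini's theorem, some fixed choice of the vectors $U_c$ succeeds with probability at least $0.99$ over $(D_n,w_0)$. ∎
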